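\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Matching Bounds on the Low-Noise per Soliton Capacity of Amplitude Modulation with an Optimal Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard lower bounds on the per soliton capacity of amplitude modulation use a receiver that keeps only the soliton amplitude, which leads to a noncentral chi channel. We determine how much any other receiver can add at low noise. For isolated solitons with amplitudes in a compact positive interval, the capacity of the stochastic nonlinear Schr\"odinger channel is found up to a vanishing term, as the noise tends to zero at fixed launch energy and fibre length. The amplifier noise is white on a slowly growing number of modes, and the receiver noise is a vanishing fraction of it. At every length, the optimal coherent receiver gains between $0.64$ and $1.65$ bit per soliton over the capacity of the chi channel. As the length then grows, the gain tends to exactly one bit. Without a phase reference it tends to zero.
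\end{abstract}

\section{Introduction}
Dispersion, Kerr nonlinearity and amplified spontaneous emission (ASE) noise together limit the data rate of a long optical fibre \cite{Essiambre}. The capacity of the resulting channel is unknown. For a discretised model it is at most that of the linear Gaussian channel with the same signal-to-noise ratio (SNR) \cite{Kramer15}. Lower bounds that keep growing with the SNR are available in special cases, such as zero dispersion \cite{tdy03}.

Solitons give a way to include dispersion. The noiseless nonlinear Schr\"odinger equation (NLSE) conserves the eigenvalues computed by the nonlinear Fourier transform (NLFT), so data can be carried by soliton amplitudes \cite{Nyu}. Achievable rates under Gaussian models of the amplitude jitter were given in \cite{Meron,Yousefi}.

Shevchenko \emph{et al.} \cite{Shev15} used the noncentral chi-squared law of the received amplitude \cite{Derevyanko} instead. They showed that isolated, amplitude-modulated solitons with a Rayleigh input carry asymptotically $\frac12\log\rho$ per symbol, where $\rho$ is the effective SNR. In \cite{Shev18} this rate was refined to $\frac12\log(c\rho)+o(1)$ with $c\approx0.385$, and a half-Gaussian input was found numerically to do better. These works reduce the received waveform to one number. No choice of input can take their bounds past the capacity of the chi channel, and they leave open how much information the reduction discards.

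In this paper, we keep the transmitter of \cite{Shev15} and allow an arbitrary receiver. We work with the stochastic NLSE itself, including the radiation that the noise excites, and prove upper and lower bounds on the capacity that agree up to $o(1)$. The gains over the capacity of the chi channel, in bits per soliton, are as follows.
\begin{center}
\begin{tabular}{l|ccc}
Optimal receiver & length $\to0$ & every length & length $\to\infty$\\ \hline
coherent & $G_0$ & in $(G_0,\,G_0+1)$ & $1$\\
no phase reference & $G_0$ & in $[0,\,G_0]$ & $0$
\end{tabular}
\end{center}
Here $G_0=\frac12\log_2[(12+\pi^2)/9]\approx0.6405$. The results concern isolated solitons with amplitudes in a compact positive interval. The noise tends to zero at fixed launch energy and length, and limits in the length are taken afterwards. The white noise is truncated, and a little receiver noise is added, as specified in Section~II. We do not treat growing power at fixed noise.

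Several of the ideas have earlier sources. The conversion of amplitude noise into phase noise is the Gordon--Mollenauer effect \cite{GM}. It is known that the received intensity can be used to reduce the variance of this phase noise fourfold \cite{HoKahn}, and related correlations have been modelled and exploited in the NLFT domain \cite{Zhang,Gui}. Our long-link receiver uses the same correlation in the opposite direction. The adjoint soliton modes and their norms are from \cite{Kaup,HausLai}, and correlations with the radiation underlie soliton squeezing by filtering \cite{Levandovsky}. Low-noise expansions for the NLSE channel with general input waveforms appear in \cite{Terekhov,KM}.

Our capacity formula has the form found by Clarke and Barron for regular parametric families \cite{CB}. Its converse hides a change of the input in a shift of the noise, a device familiar from ergodic theory \cite{HM}. Modulated solitons were used as trial controls for tail probabilities in \cite{DG}. To our knowledge, the converse over all receivers and the capacity gains in the table are new.

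\section{The Master Equation and the Three Channel Models}

\subsection{Waveform channel}
In dimensionless units, and with ideal distributed amplification, the field obeys
\begin{equation}\label{NLSE}
i\,\partial_zq+\tfrac12\partial_t^2q+|q|^2q=n(z,t),\qquad 0\le z\le L,\quad t\in\mathbb R .
\end{equation}
The ASE noise is circular Gaussian with $\E[n(z,t)n^*(z',t')]=D\,\delta(z-z')\delta(t-t')$. Over the link, each real mode receives noise of variance $\sigma^2\triangleq DL/2$.\footnote{This is $\sigma_{\mathrm N}^2$ in the normalisation of \cite[eqs.~(6), (16)]{Shev18}. With it, the received amplitude has first-order variance $2A\sigma^2$ both in \eqref{NLSE} and in the chi model.}

Let $Q(t)\triangleq\sech t$. As in \cite{Shev15}, a symbol $x$ is sent as the soliton of amplitude $A=x^2$ with zero phase, frequency and position. Without noise it evolves as
\begin{equation}
q_x(z,t)=A\,Q(At)\,e^{iA^2z/2}.
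\end{equation}
We write $(f,g)\triangleq\int fg^*\dd t$ and $\ip fg\triangleq\operatorname{Re}(f,g)$. The space $L^2(\mathbb R;\mathbb C)$ is regarded as a real Hilbert space with norm $\|\cdot\|$.

White noise has infinite energy, so we restrict it to $M$ modes and let $M$ grow. Let $\Pi$ be the projection onto the complex span of the first $M$ Hermite functions. These fill a region of the time--frequency plane whose duration and bandwidth are both of order $\sqrt M$. Let $W(z)$ be a standard Brownian motion in this space of real dimension $2M$. We interpret \eqref{NLSE} as
\begin{equation}\label{SDE}
\dd q=i\big(\tfrac12\partial_t^2q+|q|^2q\big)\dd z+\sigma L^{-1/2}\dd W,\qquad q(0)=q_X(0),
\end{equation}
where the input $X$ is independent of all noise. The one-dimensional cubic NLSE with $H^1$ data and an additive $H^1$-valued Wiener process has a unique global solution with continuous paths in $H^1$ \cite{dBD}. This covers \eqref{SDE}.

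The received waveform is
\begin{equation}
r=q(L)+\sigma M^{-1/2}\nu ,
\end{equation}
where $\nu$ is independent white noise, with $\ip\nu f\sim\mathcal N(0,\|f\|^2)$. This term prevents noiseless measurements outside the amplified modes, an artefact discussed in \cite{Kramer18}. Its spectral density is $1/M$ times that of the accumulated ASE noise.

Inputs lie in a fixed interval $\mathcal I=[x_-,x_+]$ with $0<x_-<x_+<\infty$. The \emph{low-noise limit} means
\begin{equation}\label{limit}
\sigma\to0,\qquad M\to\infty,\qquad \sigma^2M^5\to0,
\end{equation}
with $L$ and $\mathcal I$ fixed. All $o(\cdot)$ terms refer to \eqref{limit}, and $K$ denotes constants independent of $\sigma$, $M$ and the input. The results are the same for every choice of $M$ satisfying \eqref{limit}.

\subsection{Discrete-time channels}
Following \cite{Shev15}, we assume isolated solitons: each symbol is an independent use of \eqref{SDE}. We compare three outputs,
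\begin{equation}
Y_{\mathrm c}=r,\qquad Y_{\mathrm b}=e^{i\Theta}r,\qquad
Y_\chi=\Big[\big(X+\tfrac{N_1}{\sqrt2}\big)^2+\tfrac12\textstyle\sum_{j=2}^4N_j^2\Big]^{1/2}.
\end{equation}
Here $\Theta$ is uniform on $[0,2\pi)$, each $N_j$ is $\mathcal N(0,\sigma^2)$, and all are independent.

The \emph{coherent} output $Y_{\mathrm c}$ allows any receiver. The \emph{phase-blind} output $Y_{\mathrm b}$ allows any receiver without a carrier phase reference. Examples are optical filtering followed by photodetection, and computation of the NLFT eigenvalues. The output $Y_\chi$ is the noncentral chi channel of \cite{Shev15}.

\subsection{Linearised channel}
Let $S_x(z,z')$ be the real-linear propagator of the NLSE linearised about $q_x$,
\begin{equation}\label{lin}
\partial_zy=i\big(\tfrac12\partial_t^2y+2|q_x|^2y+q_x^2y^*\big).
\end{equation}
The potentials are bounded, so $S_x$ is bounded on $L^2$ and norm-continuous in $x$, uniformly for $z,z'\in[0,L]$. The substitution $y=e^{iA^2z/2}v(A^2z,At)$ turns \eqref{lin} into $v'=\cL v$ on $[0,\ell]$, where $\ell\triangleq A^2L$ and, for real $\alpha$ and $\beta$,
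\begin{equation}
\cL(\alpha+i\beta)=L_-\beta-iL_+\alpha,\qquad
L_-=\tfrac12(1-\partial_t^2)-Q^2,\qquad L_+=L_--2Q^2 .
\end{equation}
A change of amplitude is described by $\Lambda\triangleq Q+t\,\partial_tQ$, and a chirp by $iP$ with $P\triangleq-t^2Q/2$. Direct differentiation gives
\begin{equation}\label{ids}
L_-Q=0,\qquad L_+Q=-2Q^3,\qquad L_+\Lambda=-Q,\qquad L_-P=\Lambda-\tfrac12Q .
\end{equation}
We also need
\begin{equation}\label{norms}
\|Q\|^2=2,\qquad \ip Q\Lambda=1,\qquad g_0\triangleq2\|\Lambda\|^2=\frac{12+\pi^2}9,\qquad
\|L_-\Lambda\|^2=\frac23+\frac{16\pi^2}{315}.
\end{equation}
These follow by integration by parts from $\int t^2Q^2\dd t=\pi^2/6$ and $\partial_t^2Q^n=n^2Q^n-n(n+1)Q^{n+2}$. Numerically, $g_0\approx2.42996$.

\begin{lemma}\label{lem:lin}
Put $N_x\triangleq L^{-1/2}\int_0^LS_x(L,z)\,\dd W(z)$. Suppose that $x,x+\xi\in\mathcal I$, that $|\xi|\le\sigma M$, and that $\sigma M$ is small enough. Then the solution of \eqref{SDE} with input $x+\xi$ satisfies
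\begin{equation}\label{expansion}
q(L)=q_x(L)+\xi\,\partial_xq_x(L)+\sigma N_x+R,
\end{equation}
with $\E\|N_x\|^2\le KM^2$ and $\E\|R\|^2\le K(\sigma M)^4$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal X=C([0,L];H^1)$, $U(z)=e^{iz\partial_t^2/2}$ and
\[
\Phi(q)(z)=q(z)-i\int_0^zU(z-z')\,|q|^2q(z')\,\dd z' .
\]
Since $H^1$ is an algebra, $\Phi$ is a continuous real polynomial map on $\mathcal X$. It is injective by Gronwall's inequality. Its derivative is the identity plus a Volterra operator, and so is invertible. The curve $w_x=\Phi(q_x)=U(\cdot)q_x(0)$, $x\in\mathcal I$, is smooth and compact. By the inverse function theorem, $\Phi^{-1}$ has bounded first and second derivatives within some distance $2\delta_0$ of this curve.

The solution of \eqref{SDE} satisfies $\Phi(q)=w_{x+\xi}+\sigma Z$, where $Z(z)=L^{-1/2}\int_0^zU(z-z')\,\dd W(z')$. The process $U(-z)Z(z)$ is a Gaussian martingale in $H^1$. The $m$th Hermite function has squared $H^1$ norm $m+\frac32$, so $\E\|Z(L)\|_{H^1}^2=M^2+2M$. Doob's inequality and the equivalence of Gaussian moments give $\E\|Z\|_{\mathcal X}^j\le K_jM^j$ for every $j\ge1$.

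The derivative of $\Phi^{-1}$ at $w_x$ solves the forced version of \eqref{lin}. It therefore maps $\partial_xw_x$ and $Z$ to paths ending at $\partial_xq_x(L)$ and $N_x$. In particular, $\|N_x\|\le K\|Z\|_{\mathcal X}$. On the event $\sigma\|Z\|_{\mathcal X}\le\delta_0$, Taylor's theorem gives $\|R\|\le K(|\xi|+\sigma\|Z\|_{\mathcal X})^2$, which has the required second moment.

The complementary event has probability at most $K(\sigma M)^8$. It\^o's formula reads
\[
\dd\|q\|^2=2\sigma L^{-1/2}\ip q{\dd W}+2M\sigma^2L^{-1}\dd z .
\]
Hence $\E\|q(L)\|^4\le K$, and so $\E\|R\|^4\le K$. By Cauchy--Schwarz, this event contributes at most $K(\sigma M)^4$ to $\E\|R\|^2$.
\end{IEEEproof}

\section{Main results}
Fix $\sigma_{\mathrm S}^2>x_-^2$ and put $\rho\triangleq\sigma_{\mathrm S}^2/\sigma^2$. For $\bullet\in\{\mathrm c,\mathrm b,\chi\}$, the capacity per soliton is
\begin{equation}\label{cap}
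C_\bullet\triangleq\sup\big\{I(X;Y_\bullet):\ X\in\mathcal I,\ \E[X^2]\le\sigma_{\mathrm S}^2\big\}.
\end{equation}
Logarithms are natural unless a base is shown.

The capacity turns out to be governed by the least noise energy that hides a small change of the launched amplitude. Call $v$ a \emph{path} if it is a $C^1$ map from $[0,\ell]$ to the Schwartz space. Define
\begin{equation}\label{primal}
g_{\mathrm c}(\ell)\triangleq\inf\Big\{2\ell\int_0^\ell\|v'-\cL v\|^2\dd z:\ v(0)=\Lambda,\ v(\ell)=0\Big\},
\end{equation}
where the infimum is over paths. Define $g_{\mathrm b}(\ell)$ in the same way with the end condition $v(\ell)\in i\mathbb RQ$, which allows a residual phase rotation. We call the minimised quantity the \emph{cost} of $v$.

Receivers correspond to solutions $p=\alpha+i\beta\in C([0,\ell];L^2)$ of the adjoint equation $p'=-\cL^*p$, that is,
\begin{equation}\label{adj}
\alpha'=L_+\beta,\qquad\beta'=-L_-\alpha .
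\end{equation}
By \eqref{ids}, $\ip\beta Q$ is constant and $\ip\alpha\Lambda'=-\ip\beta Q$. We call $p$ \emph{blind} if $\ip\beta Q=0$. For a blind solution, $\ip p\Lambda$ is constant.

\begin{lemma}\label{lem:dual}
For every $\ell>0$,
\begin{equation}\label{dual}
g_{\mathrm c}(\ell)=\max_{p\ne0}\ \frac{2\ell\,\ip{p(0)}\Lambda^2}{\int_0^\ell\|p\|^2\dd z},
\end{equation}
where $p$ ranges over the solutions of \eqref{adj}. The maximum over blind solutions is $g_{\mathrm b}(\ell)$. Both functions are continuous and at least $1$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal V\subset L^2([0,\ell]\times\mathbb R)$ be the space of all $v'-\cL v$, where $v$ is a path that starts at $0$ and meets the end condition. Fix one path $v_0$ admissible in the infimum, and put $f_0=v_0'-\cL v_0$. The infimum is $2\ell$ times the squared distance from $f_0$ to $\mathcal V$. It therefore equals the maximum of $2\ell(\int\ip{f_0}p\dd z)^2/\int\|p\|^2\dd z$ over nonzero $p\perp\mathcal V$.

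Such a $p$ solves \eqref{adj} in distributions. Since $\cL$ is a bounded perturbation of $\frac i2\partial_t^2$, Duhamel's formula shows that $p$ is continuous in $L^2$. For every solution $p$ and every path $v$,
\[
\int_0^\ell\ip{v'-\cL v}p\,\dd z=\ip{v(\ell)}{p(\ell)}-\ip{v(0)}{p(0)} .
\]
Thus $\mathcal V^\perp$ consists of all solutions in the coherent case, and of the blind ones in the phase-blind case. In both cases $\int\ip{f_0}p\dd z=-\ip{p(0)}\Lambda$, which proves the two formulas.

The blind solution $p=Q$ gives the value $1$. For fixed $p(0)$, the quotient in \eqref{dual} is continuous in $\ell$. For a fixed path $\tilde v$ on $[0,1]$, the cost of $\tilde v(z/\ell)$ is $2\int_0^1\|\tilde v'-\ell\cL\tilde v\|^2$, which is also continuous in $\ell$. Each function is thus both a supremum and an infimum of continuous functions, and so is continuous.
\end{IEEEproof}

Set $\gamma_{\mathrm c}(x)=g_{\mathrm c}(x^4L)$, $\gamma_{\mathrm b}(x)=g_{\mathrm b}(x^4L)$ and $\gamma_\chi(x)=1$. For an input with differential entropy $h(X)$, define
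\begin{equation}
\Gamma_\bullet[X]\triangleq h(X)+\tfrac12\E\log\gamma_\bullet(X).
\end{equation}
The following two lemmas bound the mutual information from above and below in terms of $\Gamma_\bullet$.

\begin{lemma}\label{lem:upper}
Divide $\mathcal I$ into equal cells of length $\Delta\in[\sigma M/2,\sigma M]$. For any input $X\in\mathcal I$, let $\tilde X$ be uniform on the cell containing $X$. Then, uniformly over the law of $X$,
\begin{equation}
I(X;Y_\bullet)\le\Gamma_\bullet[\tilde X]-\tfrac12\log(\pi e\sigma^2)+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $\varepsilon>0$; constants may depend on it. First let $\bullet\in\{\mathrm c,\mathrm b\}$.

\emph{Step 1: controls.} By Lemma~\ref{lem:dual} and compactness, there are finitely many paths on $[0,1]$ with the following property. For each $x\in\mathcal I$, one of them, rescaled to $[0,x^4L]$, is admissible and has cost at most $(1+\varepsilon)\gamma_\bullet(x)$. Call it $v$, and set
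\[
u_x(z,t)=2xA^2e^{iA^2z/2}(v'-\cL v)(A^2z,At).
\]
The function $2xe^{iA^2z/2}v(A^2z,At)$ starts at $\partial_xq_x(0)$ and solves \eqref{lin} with forcing $u_x$. Hence
\begin{equation}\label{control}
\partial_xq_x(L)+\int_0^LS_x(L,z)u_x\,\dd z=i\theta_xq_x(L),\qquad
L\int_0^L\|u_x\|^2\dd z\le2(1+\varepsilon)\gamma_\bullet(x).
\end{equation}
Here $\theta_x$ is real and bounded, and $\theta_x=0$ in the coherent case. The functions $u_x(z)$ form a bounded subset of the Schwartz space, so
\begin{equation}\label{tail}
\|(1-\Pi)u_x(z)\|\le(2M+1)^{-2}\|(t^2-\partial_t^2)^2u_x(z)\|\le KM^{-2}.
\end{equation}

\emph{Step 2: shifting the noise.} Condition on the cell index $J$. Let $x$ be the left end of the cell, and write $X=x+\xi$. Define
\[
V(z)=\sigma L^{-1/2}W(z)-\xi\int_0^z\Pi u_x\,\dd z',\qquad
F(V)=q_x(L)+\int_0^LS_x(L,z)\,\dd V(z).
\]
On the range of $\Pi$, the operator $S_x(L,z)$ is $C^1$ in $z$. Integration by parts therefore defines $F$ as a function of the trajectory $V$ alone. By \eqref{expansion} and \eqref{control},
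\[
q(L)=F(V)+i\xi\theta_xq_x(L)-\xi\int_0^LS_x(L,z)(1-\Pi)u_x\,\dd z+R .
\]
Now $0\le\xi\le\sigma M$ and $\E\|F(V)-q_x(L)\|^2\le K(\sigma M)^2$. With \eqref{tail}, this gives
\begin{equation}\label{sim}
q(L)=e^{i\xi\theta_x}F(V)+R_1,\qquad \E\|R_1\|^2\le K\big(\sigma^4M^4+\sigma^2M^{-2}\big).
\end{equation}

Given $(\xi,V)$, compare the law of $r$ with that of $e^{i\xi\theta_x}F(V)+\sigma M^{-1/2}\nu$. Their relative entropy is $M\|R_1\|^2/(2\sigma^2)$. In the coherent case, the second law depends on $V$ only. In the phase-blind case, the same holds after both variables are multiplied by $e^{i\Theta}$, and this cannot increase the relative entropy. Conditional mutual information is at most the mean relative entropy to any law that depends on $V$ only. In both cases, therefore,
\begin{equation}\label{leak}
I(\xi;Y_\bullet\mid V)\le K\big(\sigma^2M^5+M^{-1}\big)=o(1).
\end{equation}

\emph{Step 3: a scalar Gaussian channel.} The process $V$ is a known signal, multiplied by $\xi$, in Brownian noise. Its matched-filter output is a sufficient statistic, and has noise variance $\sigma^2/(L\int\|\Pi u_x\|^2\dd z)$ when scaled to have mean $\xi$. By \eqref{control} and \eqref{leak},
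\begin{equation}\label{scalar}
I(\xi;Y_\bullet)\le I(\xi;\xi+N)+o(1),\qquad N\sim\mathcal N\Big(0,\frac{\sigma^2}{2(1+\varepsilon)\gamma_\bullet(x)}\Big).
\end{equation}
For $\bullet=\chi$, \eqref{scalar} follows directly from data processing.

Bound $h(\xi+N)$ by its cross-entropy with the density proportional to $\exp(-\operatorname{dist}(y,[0,\Delta])/\tau)$, where $\tau=\sigma\sqrt M$. This gives
\[
h(\xi+N)\le\log(\Delta+2\tau)+\E|N|/\tau=\log\Delta+o(1).
\]
The information in the cell is thus at most $\log\Delta+\frac12\log[(1+\varepsilon)\gamma_\bullet(x)/(\pi e\sigma^2)]+o(1)$, uniformly over cells and laws.

Finally, $I(X;Y_\bullet)\le H(J)+I(X;Y_\bullet\mid J)$ and $H(J)+\log\Delta=h(\tilde X)$. The lemma follows because $\log\gamma_\bullet$ is uniformly continuous and $\varepsilon$ is arbitrary.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
If $X$ has a fixed continuous density on $\mathcal I$, then
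\begin{equation}
I(X;Y_\bullet)\ge\Gamma_\bullet[X]-\tfrac12\log(\pi e\sigma^2)-o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\bullet=\chi$, we have $\E(Y_\chi-X)^2=\sigma^2/2+o(\sigma^2)$, and the Gaussian bound on $h(X\mid Y_\chi)$ gives the claim. Now let $\bullet\in\{\mathrm c,\mathrm b\}$, and fix $\varepsilon\in(0,1)$.

\emph{Step 1: a local receiver.} Fix $x_0\in\mathcal I$, and put $A=x_0^2$, $\ell=A^2L$ and $\psi=q_{x_0}(L)$. Take a maximiser $p$ for $g_\bullet(\ell)$, and set $\varphi(t)=e^{i\ell/2}p(\ell,At)$. Define
\[
f(y)=\ip y\varphi\quad\text{(coherent)},\qquad
f(y)=\ip{e^{-i\arg(y,\psi)}y}\varphi\quad\text{(phase-blind)}.
\]
The second function is invariant under phase rotation, so $f(r)$ can be computed from $Y_{\mathrm b}$. In both cases $f$ is smooth near $\psi$ and $\nabla f(\psi)=\varphi$. In the phase-blind case this uses $\ip{i\psi}\varphi=0$, which holds because $p$ is blind.

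For $x$ near $x_0$, put
\[
m(x)=f(q_x(L)),\qquad\varphi_x=\nabla f(q_x(L)),\qquad
w(x)=\frac1L\int_0^L\|S_x(L,z)^*\varphi_x\|^2\dd z .
\]
The functions $m'$ and $w$ are continuous. Since $S_{x_0}(L,z)^*\varphi=e^{iA^2z/2}p(A^2z,At)$,
\begin{equation}\label{ratio}
m'(x_0)=\frac{2\ip{p(0)}\Lambda}{x_0},\qquad
w(x_0)=\frac1{A\ell}\int_0^\ell\|p\|^2\dd z,\qquad
\frac{m'(x_0)^2}{w(x_0)}=2\gamma_\bullet(x_0).
\end{equation}

\emph{Step 2: its error.} The statistic $f(r)$ depends only on the pair $((r,\varphi),(r,\psi))$, and $|f(r)|\le|(r,\varphi)|$. Let the input be $x$, and apply Lemma~\ref{lem:lin} with $\xi=0$. The pair differs from its noiseless value by $e=e_1+e_2$. Here $e_1$ comes from $\sigma N_x$ and is Gaussian with variance $O(\sigma^2)$. The term $e_2$ comes from $R$ and $\nu$, and $\E|e_2|^2=o(\sigma^2)$.

The first-order Taylor remainder of $f$ is at most $K\min(|e|,|e|^2)\le K(4|e_1|^2+2|e_2|)$, which has mean square $o(\sigma^2)$. Moreover, $\E\ip{N_x}{\varphi_x}^2\le w(x)$ by It\^o's isometry. Uniformly for $x$ near $x_0$, it follows that
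\begin{equation}\label{mse}
\E\big[(f(r)-m(x))^2\mid X=x\big]\le\sigma^2\big(w(x)+o(1)\big).
\end{equation}

\emph{Step 3: combining the receivers.} By \eqref{ratio} and compactness, $\mathcal I$ has a fixed finite partition into intervals, each with its own $f$, on which \eqref{mse} holds and
\[
\inf m'^2\big/\sup w\ \ge\ 2(1-\varepsilon)\sup\gamma_\bullet .
\]
In particular, $m$ is strictly monotone on each interval. Let $J$ index the interval containing $X$. The Gaussian bound on the entropy of $m(X)-f(r)$ gives
\begin{align*}
I(X;Y_\bullet\mid J=j)&\ge h(m(X)\mid J=j)-\tfrac12\log(2\pi e\sigma^2\sup w)-o(1)\\
&\ge h(X\mid J=j)+\tfrac12\log\frac{(1-\varepsilon)\sup\gamma_\bullet}{\pi e\sigma^2}-o(1).
\end{align*}
The phase-invariant statistic $|(r,Q)|$ converges in probability to $\int Q(t)Q(t/X^2)\,\dd t$, which is continuous and strictly increasing in $X$. Hence $J$ can be decoded with vanishing error probability, and $I(J;Y_\bullet)\to H(J)$ by Fano's inequality. Now use $I(X;Y_\bullet)=I(J;Y_\bullet)+I(X;Y_\bullet\mid J)$ and $H(J)+h(X\mid J)=h(X)$, and let $\varepsilon\to0$.
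\end{IEEEproof}

Together, these bounds determine the capacity.

\begin{theorem}\label{thm:cap}
In the low-noise limit \eqref{limit}, for $\bullet\in\{\mathrm c,\mathrm b,\chi\}$,
\begin{equation}\label{capformula}
C_\bullet=-\tfrac12\log(\pi e\sigma^2)+\max\Big\{h(X)+\tfrac12\E\log\gamma_\bullet(X):\ X\in\mathcal I,\ \E[X^2]\le\sigma_{\mathrm S}^2\Big\}+o(1).
\end{equation}
The maximum is attained by a density proportional to $\sqrt{\gamma_\bullet(x)}\,e^{-\lambda x^2}$ for some $\lambda\ge0$.
\end{theorem}
\begin{IEEEproof}
Take $\lambda=0$ if that density meets the constraint. Otherwise choose $\lambda$ so that the constraint holds with equality. Gibbs' inequality shows that the density is optimal. It is continuous, so Lemma~\ref{lem:lower} gives the lower bound.

In Lemma~\ref{lem:upper} we have $\E[\tilde X^2]\le\sigma_{\mathrm S}^2+2x_+\Delta$. The maximum in \eqref{capformula} is a finite concave function of $\sigma_{\mathrm S}^2$ on $(x_-^2,\infty)$, and so is continuous. This gives the upper bound.
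\end{IEEEproof}

The factor $g_\bullet(A^2L)$ is therefore the SNR gain of the best receiver over the chi model at amplitude $A$. It remains to evaluate it. Let
\begin{equation}
s(\ell)\triangleq\frac{3\ell^2}{\ell^2+3g_0}.
\end{equation}

\begin{lemma}\label{lem:g}
For all $\ell>0$,
\begin{equation}\label{gbounds}
1\le g_{\mathrm b}\le g_0,\qquad g_{\mathrm b}+s\le g_{\mathrm c}\le g_0(1+s).
\end{equation}
As $\ell\to\infty$, $g_{\mathrm c}=4+O(1/\ell)$ and $g_{\mathrm b}=1+O(1/\ell)$.
\end{lemma}
\begin{IEEEproof}
\emph{Lower bounds.} The reflection $p(z)\mapsto p(\ell-z)^*$ is an isometric involution. It preserves both \eqref{adj} and blindness. For blind $p$ it also preserves the constant $\ip p\Lambda$. Averaging a maximiser for $g_{\mathrm b}$ with its reflection therefore gives a maximiser $p_{\mathrm e}$ that is even under the reflection.

By \eqref{ids}, $p_{\mathrm o}=(\ell/2-z)Q+i\Lambda$ solves \eqref{adj}. It is odd, and so is orthogonal to $p_{\mathrm e}$ in $L^2([0,\ell]\times\mathbb R)$. We have $\ip{p_{\mathrm o}(0)}\Lambda=\ell/2$ and $\int\|p_{\mathrm o}\|^2\dd z=\ell^3/6+g_0\ell/2$, so its quotient in \eqref{dual} is $s$. The largest quotient on the span of two orthogonal solutions is the sum of their quotients. Hence $g_{\mathrm c}\ge g_{\mathrm b}+s\ge4-9g_0/\ell^2$.

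\emph{Upper bounds.} Take $v=a\Lambda+ibQ+icP$, with real functions $a$, $b$, $c$ of $z$ and $b(0)=0$. By \eqref{ids},
\begin{equation}\label{trial}
v'-\cL v=\tfrac12a'Q+(a'-c)\big(\Lambda-\tfrac12Q\big)+i\big[(b'-a)Q+c'P\big].
\end{equation}
The three terms are mutually orthogonal. Choose $a=(1-z/\ell)(1-3\mu z/\ell)$. Its mean over $[0,\ell]$ is $(1-\mu)/2$, and $\ell\int a'^2\dd z=1+3\mu^2$.

First let $c=0$. The choice $\mu=0$, $b'=a$ is admissible for $g_{\mathrm b}$ and has cost $g_0$. The choice $b'=a-(1-\mu)/2$ is admissible for $g_{\mathrm c}$ and has cost $g_0(1+3\mu^2)+\ell^2(1-\mu)^2$. At $\mu=s/3$ this equals $g_0(1+s)$.

For $\ell\ge2$, take instead $b'=a$ and $c=\omega a'$. The smooth cutoff $\omega$ vanishes at $0$ and $\ell$, equals $1$ on $[1,\ell-1]$, and satisfies $0\le\omega\le1$ and $|\omega'|\le2$. Since $a'=O(\ell^{-1})$ and $a''=O(\ell^{-2})$, both $\int(a'-c)^2\dd z$ and $\int c'^2\dd z$ are $O(\ell^{-2})$. By \eqref{trial}, the cost is $1+3\mu^2+O(1/\ell)$. The value $\mu=0$ is admissible for $g_{\mathrm b}$. The value $\mu=1$ gives $b(\ell)=0$, and so is admissible for $g_{\mathrm c}$.
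\end{IEEEproof}

\begin{lemma}\label{lem:short}
For all $\ell>0$, $g_{\mathrm c}(\ell)>g_0$. Both $g_{\mathrm c}$ and $g_{\mathrm b}$ tend to $g_0$ as $\ell\to0$.
\end{lemma}
\begin{IEEEproof}
If $\ell\ge2.6$, then $g_{\mathrm c}\ge1+s(2.6)>2.44>g_0$. So assume $d\triangleq\ell/2\le1.3$.

Let $p=\alpha+i\beta$ solve \eqref{adj} with $p(d)=\Lambda$. Put $\delta=p-\Lambda$ and $y=|z-d|$. This solution is blind, so $\ip\delta\Lambda=0$. Every solution of \eqref{adj} satisfies
\[
\big|(\|p\|^2)'\big|=4|\ip\alpha{Q^2\beta}|\le2\|p\|^2 .
\]
Applying this to the solution $p'$, for which $p'(d)=-iL_-\Lambda$, and integrating gives $\|\delta\|\le\|L_-\Lambda\|(e^y-1)$. Also,
\[
\ip\delta Q'=-2\ip\beta{Q^3-\tfrac23Q},\qquad\|Q^3-\tfrac23Q\|^2=\tfrac8{45},\qquad\|\beta\|\le\|\delta\| .
\]
Let $E_1$ and $E_2$ be the means over $[0,\ell]$ of $2\|\delta\|^2/g_0$ and $\ip\delta Q$. By \eqref{norms},
\[
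E_1\le\frac{0.962}d\int_0^d(e^y-1)^2\dd y,\qquad
E_2\le\frac{0.92}d\int_0^d(e^y-1-y)\,\dd y .
\]
After division by $d^2$, both bounds increase with $d$, because their Taylor coefficients are nonnegative. Evaluating them at $0.9$ and $1.3$ gives
\begin{equation}\label{E12}
E_1\le0.67d^2\quad(d\le0.9),\qquad E_1\le d^2,\ \ E_2\le0.22d^2\quad(d\le1.3).
\end{equation}

For $0\le\kappa\le1$, use the blind solution $\kappa p+(1-\kappa)g_0Q/2$ in \eqref{dual}. It differs from $\Lambda$ by a function orthogonal to $\Lambda$. Expanding its norm yields
\[
g_{\mathrm b}\ge\frac{g_0}{1+\eta},\qquad
\eta=\kappa^2E_1+2\kappa(1-\kappa)E_2+(1-\kappa)^2(g_0-1).
\]
With $\kappa=1$, this and \eqref{gbounds} give both limits as $\ell\to0$.

Since $g_{\mathrm c}\ge g_{\mathrm b}+s$, the strict inequality follows once
\[
\eta<\frac s{g_0-s}=\frac{4d^2}{g_0^2-\frac43(3-g_0)d^2}.
\]
The right side exceeds $0.677d^2$ for all $d\le1.3$, and exceeds $0.75d^2$ for $0.9\le d\le1.3$. For $d\le0.9$, take $\kappa=1$ and use \eqref{E12}. For $0.9\le d\le1.3$, take $\kappa=2/3$, which gives $\eta\le\frac49(1.22)d^2+0.159<0.74d^2$.
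\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\mathcal I=[x_-,x_+]\subset(0,\infty)$ and $\sigma_{\mathrm S}^2>x_-^2$. For each $L>0$, the limits
\[
G_{\mathrm c}(L)\triangleq\lim\,(C_{\mathrm c}-C_\chi),\qquad G_{\mathrm b}(L)\triangleq\lim\,(C_{\mathrm b}-C_\chi)
\]
exist under \eqref{limit}. With $g_0=(12+\pi^2)/9$, they satisfy
\begin{equation}
\tfrac12\log g_0<G_{\mathrm c}(L)<\tfrac12\log g_0+\log2,\qquad 0\le G_{\mathrm b}(L)\le\tfrac12\log g_0 .
\end{equation}
Both tend to $\frac12\log g_0$ as $L\to0$. As $L\to\infty$,
\begin{equation}
G_{\mathrm c}(L)=\log2+O(1/L),\qquad G_{\mathrm b}(L)=O(1/L).
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:cap}, $G_\bullet(L)=\max\Gamma_\bullet-\max\Gamma_\chi$, where both maxima are over the same inputs. This difference lies between the minimum and the maximum of $\frac12\log g_\bullet(x^4L)$ over $x\in\mathcal I$. Apply Lemmas~\ref{lem:g} and~\ref{lem:short}, noting that $s<3$.
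\end{IEEEproof}

The lower bounds also apply under the constraint used in \cite{Shev15,Shev18}, where only the mean energy is limited.

\begin{corollary}
Let $\bar C_{\mathrm c}$ be defined as in \eqref{cap}, but with $X\in(0,\infty)$. In the low-noise limit with $L$ and $\sigma_{\mathrm S}^2$ fixed,
\begin{equation}
\bar C_{\mathrm c}\ge\tfrac12\log\Big(\frac{12+\pi^2}{18}\,\rho\Big)-o(1).
\end{equation}
For each $\varepsilon>0$ and every sufficiently large fixed $L$, we also have $\bar C_{\mathrm c}\ge\frac12\log(2\rho)-\varepsilon-o(1)$.
\end{corollary}
\begin{IEEEproof}
Take a half-Gaussian density with second moment slightly below $\sigma_{\mathrm S}^2$, and restrict it to a large compact interval in $(0,\infty)$. This meets the energy constraint, with $h(X)$ arbitrarily close to $\frac12\log(\pi e\sigma_{\mathrm S}^2/2)$. Apply Lemmas~\ref{lem:lower}--\ref{lem:short}.
\end{IEEEproof}

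The coefficient of $\rho$ is about $0.385$ for the Rayleigh input on the chi channel \cite[Theorem~3]{Shev18}. Half-Gaussian shaping alone gives $0.5$. The corollary raises it to more than $1.21$ at every length, and towards $2$ on long links.

The proofs also identify the receivers. On a short link, the optimal correlator is $\Lambda$, whereas amplitude detection uses $Q$. On a long link, the solution $Q+(6/\ell)p_{\mathrm o}$ is asymptotically optimal. To first order it gives the estimate $\frac32\bar A-\frac12A_L$, where $A_L$ is the received amplitude and $\bar A$ is the path-averaged amplitude read from the nonlinear phase. The chirped path in \eqref{trial} shows that all other measurements together, including those of the radiation, add only $O(1/L)$.

\section{Conclusions}
We have determined, up to a vanishing term, the low-noise capacity of isolated amplitude-modulated solitons with amplitudes in a compact positive interval and an arbitrary receiver. The noncentral chi model understates it by more than $0.64$ bit at every fibre length. In the long-link limit, coherent detection gains exactly one bit, and no phase-blind receiver improves on the chi model.

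In the limit studied here, the phase jitter tends to zero. If the power grows at fixed noise, the phase jitter eventually exceeds $2\pi$, and we do not expect the one-bit gain to persist. That regime, and interacting soliton trains, are not covered by our theorems.

\end{document}
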